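\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newcommand{\ddro}{\texttt{D-DRO}\xspace}
\newcommand{\inner}{\texttt{InnerMax}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence of Diffusion-Based Distributionally Robust\\
Optimization via a Pathwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Wen and Yang on \ddro, an algorithm for
Distributionally Robust Optimization (DRO) over diffusion models. The theorem
bounds, with high probability, the gradient of the Moreau envelope of the
worst-case loss. We give a short, self-contained proof: one deterministic
inequality is summed along the run, and one tail bound is applied at the end.
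The proof keeps the stated constants and lowers the sampling term from
$V_1/\sqrt n$ to $V_1/\sqrt{nH}$, for $H$ rounds of $n$ samples. The original
argument tacitly assumes that the inner loop returns members of the set that
defines the worst case. We show by an example that this cannot simply be
dropped, and that the same proof covers models outside the budget when the worst
case is measured by its Lagrangian dual value.
\end{abstract}

\section{Introduction}

Distributionally Robust Optimization (DRO) seeks a decision that performs well
against the worst distribution in an ambiguity set. Wen and Yang~\cite{WY25}
build this set from the diffusion models whose score-matching loss stays within
a budget. Their algorithm \ddro alternates a dual loop, which looks for a worst
model, with a gradient step on $n$ samples from that model. Their main
result~\cite[Theorem~2]{WY25} states that after $H$ rounds, with probability
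$1-\delta$, the Moreau envelope of the worst-case loss $\phi$ satisfies
\begin{equation}\label{eq:original}
\E_{j,k}\big\|\nabla\phi_{\frac1{2\beta}}(w_j)\big\|^2
\le 4\beta\Delta'+\frac{V_1}{\sqrt n}+\frac{V_2}{\sqrt H}.
\end{equation}
Here $\beta$ is the smoothness of the loss, $\Delta'$ is the error of the inner
loop, and $V_1,V_2$ are explicit constants. The result is carried over to other
generative models in~\cite{WY26}.

The proof in~\cite{WY25} interleaves optimization and probability. In every
round it passes from the population loss to the empirical loss and back, with a
concentration event for each passage, before applying the descent argument
of~\cite{DD18,JNJ20}. The inner error is bounded through a separate regret
lemma, proved by a case analysis and a three-point identity. Completing this
argument takes further work. The $2H$ events must hold together, and a union
bound would put $\log H$ into $V_1$. The last step equates
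$\frac\beta2\|\hat w-w\|^2$, where $\hat w$ is the proximal point, with
$\frac1{4\beta}\|\nabla\phi_{1/(2\beta)}(w)\|^2$, which is twice as large.
Finally, the loss of the returned model is compared with $\phi$, although that
model may exceed the budget.

Our proof treats the optimization first, with no probability at all. A gradient
step on \emph{any} smooth Lipschitz function satisfies the desired inequality up
to a residual, which compares the function with $\phi$ at two points. The
averaged residual is the inner error plus a single noise variable. The
deterministic inequality is a rearrangement of the argument of Davis and
Drusvyatskiy~\cite{DD18}; what we simplify is the treatment of sampling and of
the inner loop. Appendix~\ref{sec:related} credits the other ingredients.

The paper makes three contributions.
\textbf{(1)} We prove \eqref{eq:original}, with a smaller sampling term, using
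one tail event in place of $2H$ (Theorem~\ref{thm:outer}(a)). Only elementary
convexity and the inequalities of Jensen and Markov are taken as known.
\textbf{(2)} We bound the inner error by expanding one square
(Theorem~\ref{thm:inner}). The same inequality controls the budget violation and
lets the outer proof handle infeasible models (Theorem~\ref{thm:outer}(b)).
\textbf{(3)} We show that the two readings of \eqref{eq:original} that ignore
feasibility are false (Section~\ref{sec:example}).

\section{DRO and Diffusion Ambiguity Sets}

\textbf{The robust problem.}
Let $f(w,x)$ be the loss of a decision $w\in\R^m$ on a sample $x$. A diffusion
model with parameter $\theta\in\Theta$ has output law $P_\theta$ and
score-matching loss $J(\theta)\in[0,\bar J]$. For a budget $\epsilon>0$, put
\[
F(w,\theta)=\E_{x\sim P_\theta}f(w,x),\qquad
b(\theta)=\epsilon-J(\theta),\qquad M=\max\{\epsilon,\bar J\},
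\]
so that $|b|\le M$. Call $\theta$ \emph{feasible} if $b(\theta)\ge0$, and assume
that a feasible model exists. The problem of~\cite{WY25} is
\begin{equation}\label{eq:problem}
\min_w\ \max_{\theta:\,b(\theta)\ge0}F(w,\theta).
\end{equation}

\textbf{The dual value.}
Define
\[
Q(w,\mu)=\max_{\theta\in\Theta}\{F(w,\theta)+\mu b(\theta)\},\qquad
\psi(w)=\inf_{\mu\ge0}Q(w,\mu).
\]
Then $F(w,\theta)\le\psi(w)$ for every feasible $\theta$. There is \emph{no
duality gap} when $\psi$ equals the inner maximum in \eqref{eq:problem}.

\textbf{The Moreau envelope.}
Stationarity for a worst-case loss $\phi$ is measured by the gradient of
\[
\Phi(w):=\phi_{\frac1{2\beta}}(w)=\min_y\{\phi(y)+\beta\|y-w\|^2\}.
\]

\section{Method}

We recall the algorithm of~\cite{WY25}, indexed as in the proof given there.

\subsection{Inner Maximization}

Given $w$ and a starting multiplier $\mu_1\ge0$, the routine \inner computes,
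for $k=1,\dots,K$,
\begin{equation}\label{eq:inner}
\theta_k\in\arg\max_{\theta\in\Theta}\{F(w,\theta)+\mu_kb(\theta)\},\qquad
\mu_{k+1}=\max\{0,\mu_k-\eta b(\theta_k)\}.
\end{equation}
As in the analysis of~\cite{WY25}, the maximum is attained and computed exactly.
Ties are broken by a fixed measurable rule. We write $\E_k$ for the uniform
average over $k\le K$.

\subsection{\ddro Algorithm}

Start from a decision $w_1$ and a multiplier $\mu^{(1)}>0$. In round
$j=1,\dots,H$, run \inner at $w_j$ and select $\theta^{(j)}$ uniformly from its
$K$ iterates. Draw a dataset $S_j$ of $n$ independent samples from
$P_{\theta^{(j)}}$, and set
\[
w_{j+1}=w_j-\lambda\nabla f_j(w_j),\qquad f_j(w)=\frac1n\sum_{x\in S_j}f(w,x).
\]
The output is selected uniformly from $w_1,\dots,w_H$. Between rounds the
multiplier may be carried over or reset to $\mu^{(1)}$; the results cover both.

A diffusion sample is a function of the model parameter and of fresh noise,
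which is independent of the uniform selections. The symbol $\E_{j,k}$ averages
over all these selections, in every round and at the output, with the noise held
fixed. Probabilities refer to the noise.

\section{Analysis}

We state the bound for the inner loop first and then the main theorem.

\begin{theorem}[Convergence of Inner Maximization]\label{thm:inner}
For every $w$, $\eta>0$ and $\nu\ge0$, the iterates \eqref{eq:inner} satisfy
\begin{equation}\label{eq:dual}
\psi(w)-\E_k\big[F(w,\theta_k)+\nu b(\theta_k)\big]
\le\frac{(\mu_1-\nu)^2}{2\eta K}+\frac{\eta M^2}{2}.
\end{equation}
In particular, if $\eta=\mu_1/(M\sqrt K)$, then
$F(w,\theta^*)-\E_kF(w,\theta_k)\le M\mu_1/\sqrt K$ for every feasible
$\theta^*$.
\end{theorem}

The proof is in Appendix~\ref{sec:proofinner}. The last assertion is the bound
on the inner error in~\cite[Theorem~1]{WY25}. The budget violation needs no
separate argument. If $\mu^*$ minimizes $Q(w,\cdot)$, then
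$F(w,\theta_k)+\mu^*b(\theta_k)\le\psi(w)$, so for $\nu>\mu^*$ the right side of
\eqref{eq:dual} bounds $(\nu-\mu^*)(\E_kJ(\theta_k)-\epsilon)$. Wen and Yang
convert such a bound into a Kullback--Leibler estimate by a theorem of Song et
al.~\cite{Song21}. That estimate plays no part in the main theorem, and we do
not reprove it.

\begin{theorem}[Convergence of \ddro]\label{thm:outer}
Let $f$ be $\beta$-smooth and $L$-Lipschitz in $w$, with $0\le f\le\bar f$.
Let $\phi$ and $\Delta'$ be as in either of the following cases.
\begin{enumerate}
\item[(a)] $\phi(w)=\sup_{\theta\in A}F(w,\theta)$, where the fixed set
$A\subseteq\Theta$ contains the models returned by the inner loop, and
$\Delta'=\E_{j,k}[\phi(w_j)-F(w_j,\theta^{(j)})]$.
\item[(b)] $\phi=\psi$, each $Q(w,\cdot)$ has a minimizer
$\mu^*(w)\in[0,\bar\mu]$ over $\mu\ge0$, and
\[
\Delta'=\frac{R^2}{2\eta K}+\frac{\eta M^2}{2},\qquad
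R=\max\{\mu^{(1)},\bar\mu+\eta M\}.
\]
\end{enumerate}
Put $D=\Phi(w_1)-\inf\phi$ and $\lambda=\sqrt{D/(\beta L^2H)}$. For every
$\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\E_{j,k}\|\nabla\Phi(w_j)\|^2
\le4\beta\Delta'+\frac{V_1}{\sqrt{nH}}+\frac{V_2}{\sqrt H},
\end{equation}
where $V_1=8\beta\bar f\sqrt{\log(2/\delta)}$ and $V_2=4L\sqrt{\beta D}$.
\end{theorem}

The proof is in Appendix~\ref{sec:proofouter}. Case (a) is the theorem of Wen
and Yang, with their step size and constants, and \eqref{eq:main} implies
\eqref{eq:original}. The extra factor $H^{-1/2}$ shows that one sample per round
is enough for the sampling term to vanish.

Two conventions are implicit in~\cite{WY25}. First, the range of the maximum
defining $\phi$ is not specified. The proof uses both
$F(\cdot,\theta^{(j)})\le\phi$ and that $\Delta'$ is the error relative to
$\phi$, which is the setting of case (a). Section~\ref{sec:example} shows that
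neither can simply be dropped. Second, only an upper bound on $f$ is stated. A
lower bound is needed as well, since subtracting a constant from $f$ would
otherwise make the right side of \eqref{eq:original} negative. The reading
$|f|\le\bar f$ is covered at the end of Appendix~\ref{sec:noise}.

Case (b) is an addition that allows infeasible iterates. It concerns exactly the
objective of \eqref{eq:problem} when there is no duality gap. Its hypothesis
holds with $\bar\mu=\bar f/\gamma$ if some model has $b(\theta)=\gamma>0$,
because $Q(w,\cdot)$ is continuous, $Q(w,0)\le\bar f$ and
$Q(w,\mu)\ge\mu\gamma$. With $\eta=\mu^{(1)}/(M\sqrt K)$ we get
$\Delta'=O(K^{-1/2})$. If moreover $\bar\mu\le(1-K^{-1/2})\mu^{(1)}$, then
$\Delta'=M\mu^{(1)}/\sqrt K$, the value in~\cite{WY25}.

\section{Example}\label{sec:example}

Suppose that $\Delta'$ is measured against the best feasible model, and that the
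conditions of Theorem~\ref{thm:outer}(a) and (b) are not imposed. We show that
\eqref{eq:original} can then fail, whether $\phi$ is the constrained or the
unconstrained maximum. The proofs do not use this section.

\textbf{Constrained maximum.}
Let $\Theta=\{\theta_-,\theta_\circ,\theta_+\}$ have linearly independent output
laws and losses $J_-<J_\circ<J_+$. For instance, adding a constant
$a\in\{0,1,2\}$ to the exact score of a one-dimensional Gaussian gives Gaussian
outputs with distinct means and a loss increasing in $a^2$. By linear
independence there are bounded functions $h_\circ,h_+$ with mean one under the
model of the same index and mean zero under the other two. Set
$\epsilon=J_\circ=(1-t)J_-+tJ_+$, where $0<t<1$, and
\[
f(w,x)=C+(2+\sin w)h_\circ(x)+(4/t)h_+(x),\qquad w\in\R,
\]
with $C$ large enough that $f\ge0$. The three expected losses are $C$,
$C+2+\sin w$ and $C+4/t$. Hence the constrained maximum is
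$\phi(w)=C+2+\sin w$, and $\beta\ge1$.

For every $\mu$, the Lagrangian values of $\theta_-$ and $\theta_+$ have
weighted average $C+4$, with weights $1-t$ and $t$. That of $\theta_\circ$ is at
most $C+3$. So \inner never returns $\theta_\circ$, and every sampled gradient
has conditional mean zero. Starting from $w_1=0$, we obtain
$\E w_j^2\le\lambda^2HL^2/n=D/(\beta n)$.

The minimizer $p$ in the definition of $\Phi(w)$ satisfies
$\Phi'(w)=2\beta(w-p)=\cos p$. Thus $|w-p|\le\frac12$ and
$\Phi'(w)^2\ge1-p^2\ge\frac12-2w^2$. By Markov's inequality,
\[
\E_{j,k}\Phi'(w_j)^2\ge\tfrac14
\quad\text{with probability at least }1-8D/(\beta n).
\]
On the other hand, $b(\theta_-)>0$, so the multipliers stay bounded
(Appendix~\ref{sec:oracle}). Theorem~\ref{thm:inner} then bounds the inner error
above by $O(K^{-1/2})$ for $\eta=\mu^{(1)}/(M\sqrt K)$. Therefore
\eqref{eq:original} fails for fixed $\delta$ and large $K,n,H$.

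\textbf{Unconstrained maximum.}
Keep $f$, remove $\theta_+$, and take $\epsilon=J_-$ and
$\mu^{(1)}>3/(J_\circ-J_-)$. The multiplier never moves and \inner always
returns $\theta_-$, the only feasible model, so the inner error is zero. The
unconstrained maximum is $C+2+\sin w$, and the same lower bound applies.

\section{Conclusion}

The convergence theorem for \ddro follows from one pathwise inequality and one
tail bound, and its inner error from one telescoping sum. The argument removes
the need for large batches. It also shows that, with bounded optimal
multipliers, the algorithm approaches stationarity for the dual value $\psi$,
which can differ from the constrained worst-case loss.

\begin{thebibliography}{99}\small
\bibitem{WY25} J. Wen and J. Yang. Distributionally robust optimization via
diffusion ambiguity modeling. arXiv:2510.22757, 2025.
\bibitem{WY26} J. Wen and J. Yang. Distributionally robust optimization via
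generative ambiguity modeling. arXiv:2602.08976, 2026.
\bibitem{DD18} D. Davis and D. Drusvyatskiy. Stochastic subgradient method
converges at the rate $O(k^{-1/4})$ on weakly convex functions.
arXiv:1802.02988, 2018.
\bibitem{JNJ20} C. Jin, P. Netrapalli and M. I. Jordan. What is local optimality
in nonconvex-nonconcave minimax optimization? \emph{ICML}, 2020.
arXiv:1902.00618.
\bibitem{Song21} Y. Song, C. Durkan, I. Murray and S. Ermon. Maximum likelihood
training of score-based diffusion models. \emph{NeurIPS}, 2021.
\bibitem{LJJ20} T. Lin, C. Jin and M. I. Jordan. On gradient descent ascent for
nonconvex-concave minimax problems. \emph{ICML}, 2020.
\bibitem{ZXJ25} T. Zhu, Y. Xu and X. Ji. Stochastic weakly convex optimization
under heavy-tailed noises. arXiv:2507.13283, 2025.
\bibitem{CCG04} N. Cesa-Bianchi, A. Conconi and C. Gentile. On the
generalization ability of on-line learning algorithms. \emph{IEEE Trans. Inform.
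Theory} 50, 2004.
\bibitem{Hoeffding63} W. Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{Azuma67} K. Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Math. J.} 19, 1967.
\bibitem{Zinkevich03} M. Zinkevich. Online convex programming and generalized
infinitesimal gradient ascent. \emph{ICML}, 2003.
\bibitem{NO09} A. Nedi\'c and A. Ozdaglar. Approximate primal solutions and rate
analysis for dual subgradient methods. \emph{SIAM J. Optim.} 19, 2009.
\bibitem{Neely14} M. J. Neely. A simple convergence time analysis of
drift-plus-penalty for stochastic optimization and convex programs.
arXiv:1412.0791, 2014.
\bibitem{HN11} L. Huang and M. J. Neely. Delay reduction via Lagrange
multipliers in stochastic network optimization. \emph{IEEE Trans. Automat.
Control} 56, 2011.
\bibitem{CPCR21} L. F. O. Chamon, S. Paternain, M. Calvo-Fullana and A. Ribeiro.
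Constrained learning with non-convex losses. arXiv:2103.05134, 2021.
\bibitem{HTWX24} X. Hu, K.-C. Toh, S. Wang and N. Xiao. A minimization approach
for minimax optimization with coupled constraints. arXiv:2408.17213, 2024.
\bibitem{ZLJ26} Z. Zhang, J. Y.-M. Li and Z. Jin. Generative distributionally
robust optimization. arXiv:2607.24983, 2026.
\end{thebibliography}

\appendix

\section{Related Work}\label{sec:related}

\subsection{Weakly Convex Optimization}

The use of the Moreau envelope as a potential is due to Davis and Drusvyatskiy.
The three inequalities added in Appendix~\ref{sec:pathwise} correspond to the
steps in the proof of~\cite[Theorem~2.1]{DD18}, a bound in expectation for
unbiased subgradients. Jin, Netrapalli and Jordan~\cite{JNJ20} allow an
approximate max-oracle, and Lin, Jin and Jordan~\cite{LJJ20} treat a stochastic
version in expectation. Zhu, Xu and Ji~\cite{ZXJ25} obtain high-probability
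bounds from a martingale of gradient errors. We use a martingale of loss
differences, which gives a constant in terms of $\bar f$ directly. Proving a
pathwise bound first and concentrating once afterwards is the online-to-batch
idea of~\cite{CCG04}. The exponential moment calculation is that of
Hoeffding~\cite{Hoeffding63} and Azuma~\cite{Azuma67}.

\subsection{Dual Methods and Generative Ambiguity Sets}

The telescoping sum behind Theorem~\ref{thm:inner} is the standard one for
projected subgradient methods~\cite{Zinkevich03,NO09,Neely14}. Bounds that
confine the multipliers appear in~\cite{NO09,HN11}. Uniformly selected dual
iterates for nonconvex constraints are studied in~\cite{CPCR21}, and joint
minimization over the decision and the inner multiplier is used
in~\cite{HTWX24}. The closest result to Theorem~\ref{thm:outer}(b) is by Zhang,
Li and Jin~\cite{ZLJ26}, who also allow infeasible inner iterates and assume
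bounded optimal multipliers. They treat convex losses under a Sinkhorn
constraint, and their bound on the constrained objective has a term that does
not vanish with the number of iterations. We compare with the optimal multiplier
at the proximal point, which leaves no such term for $\psi$.

\section{Theorem Proofs}

\subsection{Proof of Theorem~\ref{thm:inner}}\label{sec:proofinner}

Write $b_k=b(\theta_k)$. By \eqref{eq:inner}, we have
$\psi(w)\le Q(w,\mu_k)=F(w,\theta_k)+\mu_kb_k$. Since $\nu\ge0$, we also have
$(\mu_{k+1}-\nu)^2\le(\mu_k-\nu-\eta b_k)^2$. Expanding this square gives
\[
\psi(w)-F(w,\theta_k)-\nu b_k\le(\mu_k-\nu)b_k
\le\frac{(\mu_k-\nu)^2-(\mu_{k+1}-\nu)^2}{2\eta}+\frac{\eta M^2}{2}.
\]
Averaging over $k$ proves \eqref{eq:dual}. For the last assertion, take $\nu=0$
and use $F(w,\theta^*)\le\psi(w)$.\qed

\subsection{Proof of Theorem~\ref{thm:outer}}\label{sec:proofouter}

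\subsubsection{Standard Properties of the Envelope}

The function $\phi+\frac\beta2\|\cdot\|^2$ is finite and convex. In case (a) it
is a supremum of convex functions. In case (b) it is the infimum over $\mu\ge0$
of $Q(w,\mu)+\frac\beta2\|w\|^2$, which is a supremum of jointly convex
functions of $(w,\mu)$. So the problem defining $\Phi(w)$ is $\beta$-strongly
convex, and its unique minimizer $p=p(w)$ satisfies
\begin{equation}\label{eq:growth}
\phi(y)+\beta\|y-w\|^2\ge\Phi(w)+\tfrac\beta2\|y-p\|^2\qquad\text{for all }y,
\end{equation}
with equality at $y=p$. Put $d=w-p$. Replacing $w$ by $w+h$ adds
$2\beta\ip dh+\beta\|h\|^2-2\beta\ip{y-p}h$ to the left side. Take $y=p$ for an
upper bound on $\Phi(w+h)$, and use
$\frac\beta2\|y-p\|^2-2\beta\ip{y-p}h\ge-2\beta\|h\|^2$ for a lower bound. This
gives
\begin{equation}\label{eq:smooth}
\big|\Phi(w+h)-\Phi(w)-2\beta\ip dh\big|\le\beta\|h\|^2,
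\qquad\text{and hence}\qquad\nabla\Phi(w)=2\beta d.
\end{equation}
Also $\Phi\ge\inf\phi$. If $D=0$, then every $w_j=w_1$ minimizes $\Phi$ and
\eqref{eq:main} is trivial. Assume $D>0$.

\subsubsection{The Pathwise Inequality}\label{sec:pathwise}

Let $p_j=p(w_j)$, $d_j=w_j-p_j$ and $g_j=\nabla f_j(w_j)$. For every outcome of
the sampling,
\begin{align*}
\tfrac{3\beta}2\|d_j\|^2&\le\phi(w_j)-\phi(p_j)
&&\text{by \eqref{eq:growth} with }y=w_j,\\
-\tfrac\beta2\|d_j\|^2&\le f_j(p_j)-f_j(w_j)+\ip{g_j}{d_j}
&&\text{by smoothness of }f_j,\\
0&\le\frac{\Phi(w_j)-\Phi(w_{j+1})}{2\beta\lambda}+\frac{\lambda L^2}2
-\ip{g_j}{d_j}
&&\text{by \eqref{eq:smooth} with }h=-\lambda g_j.
\end{align*}
Add the three lines, multiply by $4\beta$, and average. The inner products
cancel and the values of $\Phi$ telescope, so
\begin{equation}\label{eq:pathwise}
\E_{j,k}\|\nabla\Phi(w_j)\|^2\le\frac{2D}{\lambda H}+2\beta\lambda L^2
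+4\beta\,\E_{j,k}\big[(\phi-f_j)(w_j)-(\phi-f_j)(p_j)\big].
\end{equation}
For the chosen $\lambda$, the first two terms sum to $V_2/\sqrt H$. With
$F_j=F(\cdot,\theta^{(j)})$, the bracket equals $e_j+Z_j$, where
\[
e_j=(\phi-F_j)(w_j)-(\phi-F_j)(p_j),\qquad
Z_j=(F_j-f_j)(w_j)-(F_j-f_j)(p_j).
\]

\subsubsection{Bound of the Sampling Error}\label{sec:noise}

If $|Y|\le\bar f$, then $\log\E e^{s(\E Y-Y)}\le s^2\bar f^2/2$. Indeed, the
left side and its derivative vanish at $s=0$, and its second derivative is the
variance of $Y$ under a reweighted law, which is at most $\bar f^2$.

Given all selections and the noise of the earlier rounds, $w_j$, $p_j$ and
$\theta^{(j)}$ are fixed. Then $Z_j$ is the mean of $n$ independent copies of
$\E Y-Y$, where $Y=f(w_j,x)-f(p_j,x)$ and $|Y|\le\bar f$. Put $Z=\E_{j,k}Z_j$.
Jensen's inequality over the selections, followed by conditioning on one round
at a time, gives
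\[
\E e^{sZ}\le\E\exp\Big(\frac sH\sum_{j=1}^HZ_j\Big)
\le\exp\Big(\frac{s^2\bar f^2}{2nH}\Big).
\]
Markov's inequality with $s=nHu/\bar f^2$ yields
$\Pr(Z>u)\le e^{-nHu^2/(2\bar f^2)}$ for $u>0$. So with probability at least
$1-\delta$,
\begin{equation}\label{eq:noise}
4\beta Z\le4\beta\bar f\sqrt{\frac{2\log(1/\delta)}{nH}}
\le\frac{V_1}{\sqrt{nH}}.
\end{equation}

If one assumes only $|f|\le\bar f$, the middle expression doubles and is still
at most $V_1/\sqrt n$ for $H\ge2$. For $H=1$, the only noise-dependent quantity
in \eqref{eq:pathwise} is $Z$, and taking expectations removes it. Thus
\eqref{eq:original} follows under that reading as well.

\subsubsection{Bound of the Inner Error}\label{sec:oracle}

By \eqref{eq:pathwise} and \eqref{eq:noise}, it remains to show that
$\E_{j,k}e_j\le\Delta'$. In case (a) this is immediate from
$F_j(p_j)\le\phi(p_j)$, and the proof of that case is complete.

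In case (b), all multipliers stay in $[0,R]$. To see this, note that an inner
step at $w$ satisfies
\[
(\mu_k-\mu^*(w))\,b(\theta_k)\ge Q(w,\mu_k)-Q(w,\mu^*(w))\ge0.
\]
So the multiplier can increase only from a value at most $\bar\mu$, and then by
at most $\eta M$. Now fix round $j$ and its past, and take
$\nu=\mu^*(p_j)\in[0,R]$. Every inner iterate satisfies
$F(p_j,\theta_k)+\nu b(\theta_k)\le Q(p_j,\nu)=\psi(p_j)$. Hence, by
\eqref{eq:dual},
\[
\E_ke_j\le\psi(w_j)-\E_k\big[F(w_j,\theta_k)+\nu b(\theta_k)\big]
\le\frac{R^2}{2\eta K}+\frac{\eta M^2}2=\Delta'.
\]
Averaging over the remaining selections proves \eqref{eq:main}.\qed

\end{document}
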